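# How Many Points Does Fermat's Principle Need? A Sharp Threshold as the Power Tends to One

Claude

*Autonomous unpublished manuscript*

## Abstract

The $d$-distance estimates a density-weighted geodesic distance by a shortest path through the sample, with each step raised to a power $d>1$. We determine the sample size it needs as $d\to1$. For a positive continuous density on a smooth, compact, connected, non-convex manifold of dimension $D\ge2$, there is a sharp threshold of order $(d-1)^{-(D-1)/2}\delta^{D/(d-1)}$, where $\delta$ is the Gromov distortion of the manifold. Above the threshold the error is $o(d-1)$, and polylogarithmically many nearest neighbors compute all distances exactly. Below it no normalization attains this accuracy, and exact computation of all distances takes linearly many neighbors. We also treat two fixed points in a convex set, and expand the limiting constant at $d=1$.

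## 1 Introduction

Clustering and dimensionality reduction start from a distance between data points. When the data lie on a manifold, that distance has to be learned, Tenenbaum et al. (2000). Sapienza et al. (2018) proposed the $d$-distance for this purpose and put forward two properties for $d>1$. The first is convergence to a geodesic distance weighted by the density, as in Fermat's principle. The second is that optimal paths only join $k$-nearest neighbors, with $k$ logarithmic in the sample size $N$.

Both properties are now well understood for fixed $d$. Building on Howard & Newman (1997; 2001), consistency was proved by Hwang et al. (2016), Groisman et al. (2022) and Fernández et al. (2023), and local rates by García Trillos et al. (2024). The neighbor bound was refined by Chu et al. (2020) and Little et al. (2022). The latter obtain $k$ of order $(d-1)^{-D/2}\log N$ for large $N$.

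At $d=1$ the estimator is the Euclidean distance, so these results must deteriorate as $d$ decreases. Small powers matter in practice: one experiment of Sapienza et al. (2018) uses $d=1.2$, and Chazal et al. (2023) discuss the variability caused by large ones. To our knowledge, the sample size required by a power close to one has not been determined.

We determine it here, up to a factor $1+o(1)$ on non-convex manifolds. The heuristic is short. Optimal steps along the manifold have length about $1/n$, where $n^D=N(d-1)^{(D-1)/2}$, so following the manifold costs $n^{-(d-1)}$ per unit length. A jump through the ambient space costs about $1$ per unit length, but it can be $\delta$ times shorter. Such jumps resemble the short circuits of Isomap, Balasubramanian & Schwartz (2002), and they pay until $n^{d-1}$ reaches $\delta$. To locate this point we need the cost per unit length with relative error $o(d-1)$. Most of the work is therefore a law of large numbers that is uniform in $d$.

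## 2 The $d$-distance estimator near $d=1$

Let $D\ge2$ and let $\mathcal M\subset\mathbb R^P$ be a compact connected $C^\infty$ submanifold of dimension $D$, with smooth or empty boundary. Let $\mathbb X_N$ be an i.i.d. sample from a continuous positive density $f$ on $\mathcal M$.

Given a locally finite set $\mathbb X$, a *path* from $p$ to $q$ is a finite sequence $p=x_0,\dots,x_m=q$ whose intermediate terms belong to $\mathbb X$. Its *length* is $\sum|x_{i+1}-x_i|$ and its *cost* is $\sum|x_{i+1}-x_i|^d$. Write $\mathcal D_{\mathbb X}(p,q)$ for the infimum of the costs. For data points, this is the estimator of Sapienza et al. (2018) with Euclidean base distance. Put

$$\varepsilon=d-1,\qquad \alpha=\frac{\varepsilon}{D},\qquad \mathcal F(p,q)=\inf_{\Gamma\subset\mathcal M}\int_\Gamma f^{-\alpha},\qquad a_N=c_{d,D}N^{-\alpha}.$$

Here $\Gamma$ runs over rectifiable curves from $p$ to $q$, and $c_{d,D}$ is the constant of Proposition A.1. For fixed $d$, consistency means $\mathcal D_{\mathbb X_N}/a_N\to\mathcal F$.

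**Throughout, $N\to\infty$ and $d=d_N>1$ tends to $1$, at any speed.** "With high probability" (w.h.p.) means with probability tending to one, and $o(\cdot)$ terms are deterministic.

Let $g$ be the geodesic distance of $\mathcal M$. Since $\mathcal F=(1+O(\varepsilon))g$, an error of order $\varepsilon$ is as large as the whole effect of the density. The relevant accuracy is thus $o(\varepsilon)$. For a normalization $a>0$, set

$$\operatorname{Err}_N(a)=\max_{u,v\in\mathbb X_N}\left|\mathcal D_{\mathbb X_N}(u,v)/a-\mathcal F(u,v)\right|.$$

The *distortion* of $\mathcal M$, Gromov (1983), is $\delta=\sup_{x\ne y}g(x,y)/|x-y|$. It equals $1$ exactly when $\mathcal M$ is convex. If $\delta>1$, call a pair $x\neq y$ *folded* when $g(x,y)\ge\delta^{1/16}|x-y|$. Folded pairs form a compact set away from the diagonal. Define

$$\Delta=\max_{(x,y)\text{ folded}}\frac{\mathcal F(x,y)}{|x-y|^d},\qquad N_*=(c_{d,D}\,\Delta)^{1/\alpha}.\tag{1}$$

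For small $\varepsilon$ the choice of the exponent $1/16$ is immaterial, because the maximizers approach the pairs that attain $\delta$.

**Theorem 1.** *Assume $\delta>1$ and fix $\eta\in(0,1)$. Then*

$$N_*\asymp\varepsilon^{-(D-1)/2}\,\delta^{D/\varepsilon},\tag{2}$$

*and there are $c,C>0$, depending only on $\mathcal M$ and $f$, for which the following hold w.h.p.*

1. *$\operatorname{Err}_N(a_N)\le C\varepsilon\log_+(N_*/N)+o(\varepsilon)$. In particular, the error is $o(\varepsilon)$ if $N\ge N_*$.*
2. *If $N\le(1-\eta)N_*$, then $\inf_{a>0}\operatorname{Err}_N(a)\ge c\,\varepsilon\log(N_*/N)$.*

Since $\varepsilon\log N_*\to D\log\delta$, this also settles plain consistency: $\operatorname{Err}_N(a_N)\to0$ in probability if and only if

$$\liminf_{N\to\infty}\,(d-1)\log N\ge D\log\delta .$$

The polynomial factor in (2) comes from $c_{d,D}$, which has infinite slope at $d=1$. To describe it, take a unit intensity Poisson process $\Pi$ on $\mathbb R\times\mathbb R^{D-1}$ and let

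$$S(L)=\inf\sum_{i=1}^m\left[\frac{|y_i-y_{i-1}|^2}{2(t_i-t_{i-1})}+(t_i-t_{i-1})\log(t_i-t_{i-1})\right].$$

The infimum is over paths $(t_i,y_i)$ through $\Pi$ from $(0,0)$ to $(L,0)$ with $t_i$ strictly increasing.

**Theorem 2.** *As $L\to\infty$, $S(L)/L$ converges in probability to a finite constant $\kappa_D$. As $\varepsilon\to0$,*

$$c_{d,D}=1+\frac{D-1}{2D}\,\varepsilon\log\frac1\varepsilon+\kappa_D\,\varepsilon+o(\varepsilon).$$

Poisson path models with quadratic kinetic energy were studied by Bakhtin et al. (2014). A directed model also governs the expansion of a time constant in Basdevant et al. (2022).

On a convex set only the polynomial factor remains.

**Theorem 3.** *Let $\mathcal M\subset\mathbb R^D$ be any convex body, let $f$ be continuous and positive on it, and fix interior points $p\ne q$. Then*

$$\frac{\mathcal D_{\mathbb X_N}(p,q)/a_N-\mathcal F(p,q)}{\varepsilon}\longrightarrow0\quad\text{in probability}\tag{3}$$

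*if and only if $N\varepsilon^{(D-1)/2}\to\infty$. Along a subsequence on which $N\varepsilon^{(D-1)/2}$ is bounded, the probability that $\mathcal D_{\mathbb X_N}(p,q)=|p-q|^d$ has positive lower limit.*

In this theorem the paths start and end at $p$ and $q$ themselves, as they do for data points.

### 2.1 Consequences for the algorithm

Let $\hat{\mathcal D}_{\mathbb X_N}$ be the estimator in which each step must lead to one of the $k$ nearest neighbors of the current point. The number of neighbors needed collapses at $N_*$.

**Theorem 4.** *Under the assumptions of Theorem 1, the following hold w.h.p.*

1. *If $N\le(1-\eta)N_*$ and $k\le cN$, then $\hat{\mathcal D}_{\mathbb X_N}\ne\mathcal D_{\mathbb X_N}$ for some pair of data points.*
2. *If $N\ge(1+\eta)N_*$ and $k\ge C\varepsilon^{-D/2}\log N$, then $\hat{\mathcal D}_{\mathbb X_N}=\mathcal D_{\mathbb X_N}$ for all pairs. Here $\varepsilon^{-D/2}\log N=O((\log N)^{1+D/2})$.*
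3. *If $\varepsilon\ge(\log N)^{-2}$ and $k=\lceil\sqrt N\log N\rceil$, then $\max_{u,v\in\mathbb X_N}|\hat{\mathcal D}_{\mathbb X_N}(u,v)/a_N-\mathcal F(u,v)|=o(\varepsilon)$.*

The value of $k$ in item 2 is that of Little et al. (2022). What is new is the exact sample size at which it becomes valid. Item 3 shows that below $N_*$ the restriction can improve the estimator, because it forbids the jumps.

## 3 Examples

For the uniform density the threshold is explicit in terms of $\kappa_D$. Let $b$ be the least value of $|x-y|$ over the pairs attaining $\delta$. We show in Section D that

$$N_*\sim e^{D\kappa_D}\,\frac{\operatorname{vol}(\mathcal M)}{b^D}\;\varepsilon^{-(D-1)/2}\,\delta^{D/\varepsilon}.\tag{4}$$

For the unit sphere, $\delta=\pi/2$ and $b=2$.

A Swiss roll has large distortion, since adjacent layers are close. With $D=2$ and $\delta=10$, the factor $\delta^{D/\varepsilon}$ equals $10^{10}$ at $d=1.2$, $10^4$ at $d=1.5$, and about $300$ at $d=1.8$. Our theorems are asymptotic, so these numbers are only indicative. They suggest a reason why the good range of powers found by Sapienza et al. (2018) begins well above $1$.

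Far below the threshold a different optical law appears. The ambient space acts as a second medium, and the density drops out.

**Proposition 5.** *Suppose $\varepsilon\log N\to\theta\in[0,\infty)$. Fix $p,q\in\mathcal M$ and let $u,v$ be their nearest data points. Then $\mathcal D_{\mathbb X_N}(u,v)$ converges in probability to*

$$\inf\sum_i\min\left\{|x_{i+1}-x_i|,\ e^{-\theta/D}g(x_i,x_{i+1})\right\},$$

*where the infimum is over finite sequences in $\mathcal M$ from $p$ to $q$.*

## 4 Conclusions

The sample size needed by the $d$-distance is polynomial in $1/(d-1)$ for two points of a convex set, and exponential for all pairs on a non-convex manifold. In the second case, accuracy and locality set in at the same threshold. The lower bounds concern this estimator and not the estimation problem itself. We have not computed $\kappa_D$, nor the least admissible $k$ above the threshold.

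# Supplementary Material

## A Consistency uniformly in $d$

In this section $c,C$ are positive constants that depend only on $D$.

### A.1 Poisson point processes

We use three published results. The first defines $c_{d,D}$.

**Proposition A.1** (Howard & Newman (1997)). *Fix $d>1$. Let $\mathbb Y$ be a unit intensity Poisson process in $\mathbb R^D$, and let $\hat x$ denote the particle nearest to $x$. Then $\mathcal D_{\mathbb Y}(\hat0,\hat x)/|x|\to c_{d,D}\in(0,\infty)$ almost surely as $|x|\to\infty$.*

The second is the Mecke formula, Last & Penrose (2017). If $\mathbb Y$ has intensity measure $\mathsf m$ and $G\ge0$, then

$$\mathbb E\sum_{x_1,\dots,x_j\in\mathbb Y\text{ distinct}}G(x_1,\dots,x_j,\mathbb Y)=\int\mathbb E\,G(x_1,\dots,x_j,\mathbb Y\cup\{x_1,\dots,x_j\})\,d\mathsf m^j .$$

It gives a *union bound over pairs*. Suppose an event indexed by $(u,v)$ has probability at most $\pi$ for deterministic $u,v$, whether or not these points are added to $\mathbb Y$. Let $u,v$ range over $\mathbb Y\cap E$ and two fixed endpoints. Then the event occurs for some pair with probability at most $(\mathsf m(E)+2)^2\pi$.

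The third is the inequality of Wu (2000). For bounded $F$, with $\nabla_zF=F(\mathbb Y\cup\{z\})-F(\mathbb Y)$,

$$\operatorname{Ent}(e^F)\le\mathbb E\left[e^F\int\left(\nabla_zF\,e^{\nabla_zF}-e^{\nabla_zF}+1\right)\mathsf m(dz)\right],\tag{5}$$

where $\operatorname{Ent}(G)=\mathbb E[G\log G]-\mathbb EG\log\mathbb EG$.

Put

$$\lambda=\varepsilon^{-(D-1)/2},\qquad\mu_\varepsilon=c_{d,D}\lambda^{-\alpha}.$$

By scaling, $\mu_\varepsilon$ is the limit in Proposition A.1 at intensity $\lambda$. Our main estimate is the following.

**Proposition A.2.** *There is $\varepsilon_0(D)\in(0,1)$ such that the following holds for $\varepsilon\le\varepsilon_0$. First, $|\mu_\varepsilon-1|\le C\varepsilon$. Second, let $\mathbb Y$ be Poisson with intensity $\nu$ in $\mathbb R^D$, and suppose $L:=(\nu/\lambda)^{1/D}|x-y|\ge1$. Outside an event of probability $Ce^{-cL^{1/4}}$,*

$$\left|\frac{\mathcal D_{\mathbb Y}(x,y)}{c_{d,D}\,\nu^{-\alpha}|x-y|}-1\right|\le C\varepsilon L^{-1/8},$$

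*and there is an optimal path of length at most $2|x-y|$ in which no step carries more than a fraction $CL^{-3/4}$ of the cost.*

By scaling we may take $\nu=\lambda$, $x=0$ and $y=L\mathbf e_1$. We do so for the rest of Section A.

### A.2 Localization and concentration

Following Howard & Newman (2001), we make the cost linear on long steps. For $1\le H\le\infty$ let

$$\varphi_H(t)=t^d\quad(t\le H),\qquad\varphi_H(t)=dH^\varepsilon t-\varepsilon H^d\quad(t>H).$$

Write $T^H(x,y)$ for the infimum of the path costs computed with $\varphi_H$, and $T=T^\infty=\mathcal D_{\mathbb Y}$. The function $\varphi_H$ is convex and increasing, and $T^H\le T$. Moreover,

$$\varphi_H(a+b)-\varphi_H(a)-\varphi_H(b)\le\varepsilon\min\{H^d,\ \varphi_H(a)+\varphi_H(b)\}.\tag{6}$$

For the first bound, $\varphi_H(a+b)-\varphi_H(a)\le dH^\varepsilon b\le\varphi_H(b)+\varepsilon H^d$. For the second, $\varphi_H(t)/t^d$ is nonincreasing, so

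$$\varphi_H(a+b)\le\tfrac12\big(\varphi_H(2a)+\varphi_H(2b)\big)\le2^\varepsilon\big(\varphi_H(a)+\varphi_H(b)\big),$$

and $2^\varepsilon\le1+\varepsilon$. By the triangle inequality, (6) bounds the price of deleting a vertex between steps of lengths $a$ and $b$.

**Lemma A.1.** *There is $A=A(D)\ge1$ such that the following holds for $\varepsilon\le1/(4A)$. There is an increasing functional $W\ge0$ of $\mathbb Y$, with $\mathbb P(W>t)\le6e^{-t}$, such that every self-avoiding path from $0$ to $L\mathbf e_1$ of length $\Lambda$ has $\varphi_H$-cost at least*

$$L+\tfrac14(\Lambda-L)-\varepsilon(AL+W).$$

*Proof.* Let

$$w(v)=\frac{|v|-v\cdot\mathbf e_1}{2\varepsilon}+A|v|-|v|\log_+\frac1{|v|}.$$

The subtracted term is at most $1$, so $w\ge-1$. Use polar coordinates, the bound $1-\cos\vartheta\ge2\vartheta^2/\pi^2$ and the substitution $\vartheta=\pi\sqrt{\varepsilon A}\,u$:

$$\lambda\int e^{-w(v)}dv\le C\lambda\int_0^\pi\frac{\vartheta^{D-2}\,d\vartheta}{(A+\vartheta^2/(\pi^2\varepsilon))^{D}}\le CA^{-(D+1)/2}.$$

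Choose $A$ so that this is at most $1/2$. Let $V$ be the sum of $\exp(-\sum_{i\le j}w(x_i-x_{i-1}))$ over all $j\ge0$ and all distinct particles $x_1,\dots,x_j$, with $x_0=0$. Then $V\ge1$, and $\mathbb EV\le2$ by the Mecke formula. Put $W=1+\log V$. Markov's inequality gives the tail bound.

The steps $v_i$ of our path satisfy $\sum w(v_i)\ge-W$, where we use $w\ge-1$ for the last step. Since $\varphi_H(t)\ge t-\varepsilon t\log_+(1/t)$, the cost is at least

$$\Lambda+\varepsilon\sum w(v_i)-\tfrac12(\Lambda-L)-\varepsilon A\Lambda\ \ge\ L+(\tfrac12-\varepsilon A)(\Lambda-L)-\varepsilon(AL+W).\qquad\square$$

A path from $0$ to $L\mathbf e_1$ of length at most $L+\varepsilon K$ lies in the ellipsoid

$$E(L,K)=\{z:|z|+|z-L\mathbf e_1|\le L+\varepsilon K\}.$$

Its transversal semi-axes are at most $\sqrt\varepsilon(L+K)/2$, so

$$\lambda\operatorname{vol}E(L,K)\le C(L+K)^D.\tag{7}$$

The direct step costs at most $L^d\le L+\varepsilon L^2$. By Lemma A.1, optimal paths therefore exist and lie in

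$$E\big(L,\,4(L^2+AL+W)\big).\tag{8}$$

The right side of (7) does not depend on $\varepsilon$. This is what makes the union bounds below uniform.

**Lemma A.2.** *Let $0<h\le H$, $\ell=|u-v|\ge h$ and $\sigma=(v-u)/\ell$. Define the cylinder*

$$Z_h(u,v)=\{u+t\sigma+y:\ h/4\le t\le h/2,\ y\perp\sigma,\ |y|\le\sqrt\varepsilon\,h/8\}.$$

*Then $\lambda\operatorname{vol}Z_h(u,v)=ch^D$, and every $z\in Z_h(u,v)$ satisfies*

$$\varphi_H(|z-u|)+\varphi_H(|v-z|)\le\varphi_H(\ell)-(1-e^{-\varepsilon/16})h^d.$$

*Proof.* With $\zeta=\varepsilon h/32$, we have $|z-u|\le t+\zeta$ and $|v-z|\le\ell-t+\zeta$. Convexity gives $\varphi_H(\ell)-\varphi_H(\ell-t+\zeta)\ge h^d-(h-t+\zeta)^d$. Finally,

$$(t+\zeta)^d+(h-t+\zeta)^d\le(7h/8)^\varepsilon(h+2\zeta)\le e^{-\varepsilon/16}h^d.\qquad\square$$

For $L\ge1$ put $h=L^{1/8}$, $m(L)=\mathbb E\,T^h(0,L\mathbf e_1)$ and $E_L=E(L,4(A+2)L^2)$.

**Lemma A.3.** *Outside an event of probability $Ce^{-cL^{1/4}}$, the optimal paths for $T(0,L\mathbf e_1)$ and $T^h(0,L\mathbf e_1)$ lie in $E_L$ and have steps at most $h$, the two costs agree, and*

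$$|T^h(0,L\mathbf e_1)-m(L)|\le\varepsilon L^{7/8}.$$

*Proof.* If $W\le L$, the paths lie in $E_L$ by (8). By Lemma A.2, an optimal step $(u,v)$ longer than $h$ leaves $Z_h(u,v)$ empty. The union bound over pairs and (7) bound the probability of this by $CL^{4D}e^{-ch^D}$, and $h^D\ge L^{1/4}$. When all steps are at most $h$, the two costs agree.

For concentration we combine (5) with the Mecke formula, as in Bachmann & Peccati (2016). Let $F=-T^h(0,L\mathbf e_1)/(\varepsilon h^d)$, which is bounded. For $z\in\mathbb Y$ let $\xi_z=F(\mathbb Y)-F(\mathbb Y\setminus\{z\})$. This vanishes off a fixed optimal path, so (6) gives

$$0\le\xi_z\le1,\qquad\sum_z\xi_z\le\frac{2T^h(0,L\mathbf e_1)}{h^d}\le\frac{2\varphi_h(L)}{h^d}\le4L.$$

Hence, for $|\beta|\le1$,

$$\operatorname{Ent}(e^{\beta F})\le\mathbb E\Big[e^{\beta F}\sum_{z\in\mathbb Y}(e^{-\beta\xi_z}-1+\beta\xi_z)\Big]\le4L\beta^2\,\mathbb Ee^{\beta F}.$$

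Thus the derivative of $\beta^{-1}\log\mathbb Ee^{\beta F}$ is at most $4L$. Integrating from $0$ gives $\log\mathbb Ee^{\beta(F-\mathbb EF)}\le4L\beta^2$. Taking $\beta=\pm L^{-3/8}/8$ yields

$$\mathbb P(|F-\mathbb EF|>L^{5/8})\le2e^{-L^{1/4}/16}.$$

It remains to note that $h^d\le L^{1/4}$. $\square$

### A.3 Proof of Proposition A.2

We use a doubling argument in the spirit of Alexander (1993) and Howard & Newman (2001). We claim that, for $L\ge L_0(D)$,

$$|m(2L)-2m(L)|\le C\varepsilon L^{7/8}.\tag{9}$$

The claim is deterministic, so it suffices to derive it on an event of positive probability.

*Upper bound.* Join optimal paths from $0$ to $L\mathbf e_1$ and from $L\mathbf e_1$ to $2L\mathbf e_1$, and delete the junction. If all steps are at most $h$, (6) gives

$$T(0,2L\mathbf e_1)\le T(0,L\mathbf e_1)+T(L\mathbf e_1,2L\mathbf e_1)+2\varepsilon L^{1/4}.$$

Now apply Lemma A.3 to the three costs.

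*Lower bound.* View an optimal path from $0$ to $2L\mathbf e_1$ as a polygon. Let $x$ be its first point at distance $L$ from $0$, and $y$ its last point at distance $L$ from $2L\mathbf e_1$. Then $x$ comes no later than $y$. Subdividing a step does not increase its cost, so

$$T(0,2L\mathbf e_1)\ge T^h(0,x)+T^h(y,2L\mathbf e_1).$$

The point $x$ is a deterministic function of the ends $u,v$ of its step, and we may assume that these lie in $E_{2L}$. By (6), adding $u$ and $v$ to $\mathbb Y$ lowers $T^h$ by at most $2\varepsilon L^{1/4}$. Rotation invariance, Lemma A.3 and the union bound over pairs now give

$$T^h(0,x)\ge m(L)-3\varepsilon L^{7/8}$$

outside an event of probability $CL^{4D}e^{-cL^{1/4}}$. The same holds for $y$. Lemma A.3 at scale $2L$ completes the proof of (9).

*Identification of the limit.* On the event of Lemma A.3, with $L>1$, each endpoint is within $h$ of a particle. Replacing the endpoints by their nearest particles then changes the optimal cost by at most $2(2h)^d$. So Proposition A.1 implies $m(L)/L\to\mu_\varepsilon$ for each fixed $\varepsilon$. Dividing (9) by $2L$ and summing over the scales $2^jL$ gives

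$$|m(L)-\mu_\varepsilon L|\le C\varepsilon L^{7/8}\qquad(L\ge L_0).\tag{10}$$

Lemma A.1 and the direct step give $L-\varepsilon(AL+\mathbb EW)\le m(L)\le L+\varepsilon L^2$. Taking $L=L_0$ in (10), we get $|\mu_\varepsilon-1|\le C\varepsilon$. For small $\varepsilon_0$, Lemma A.3 and (10) now yield the estimate on the cost, and in particular $L/2\le T(0,L\mathbf e_1)\le(1+C\varepsilon)L$.

If also $W\le L$, Lemma A.1 bounds the length of the optimal path by $(1+C\varepsilon)L\le2L$. Each step costs at most $h^d\le L^{1/4}$. The range $L<L_0$ is covered by enlarging $C$. $\square$

### A.4 Proof of Theorem 2

Realize $\mathbb Y$ as $\{(t,\sqrt\varepsilon\,y):(t,y)\in\Pi\}$ and fix $L\ge1$. Then $S^\varepsilon:=(T(0,L\mathbf e_1)-L)/\varepsilon$ is the minimal cost of a path through $\Pi$ when a step $(t,y)$ is charged

$$\frac{(t^2+\varepsilon|y|^2)^{d/2}-t}{\varepsilon}.$$

As $\varepsilon\to0$, this tends to $|y|^2/(2t)+t\log t$ if $t>0$, and to $+\infty$ if $t<0$. Almost surely no step has $t=0$.

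Use a subscript $R$ for paths restricted to $|t|,|y|\le R$, where $R>L$. There are finitely many such self-avoiding paths, so $S_R^\varepsilon\to S_R(L)$ almost surely. By (8) and the tail of $W$, we have $\mathbb P(S^\varepsilon\ne S^\varepsilon_R)\le\pi_R$, where $\pi_R\to0$ does not depend on $\varepsilon$.

Fatou's lemma gives $\mathbb P(S_R(L)\ne S_{R'}(L))\le\pi_R$ for $R'>R$. Since $S_{R'}(L)\downarrow S(L)$, also $\mathbb P(S_R(L)\ne S(L))\le\pi_R$. Therefore $S(L)$ is almost surely finite, and $S^\varepsilon\to S(L)$ in probability.

Let $\kappa$ be any limit point of the bounded family $(\mu_\varepsilon-1)/\varepsilon$ as $\varepsilon\to0$. Passing to the limit in Proposition A.2,

$$\mathbb P\big(|S(L)-\kappa L|>CL^{7/8}\big)\le Ce^{-cL^{1/4}}.$$

Hence $S(L)/L\to\kappa$ in probability, so the limit point is unique. Calling it $\kappa_D$, we have

$$c_{d,D}=\lambda^\alpha\big(1+\kappa_D\varepsilon+o(\varepsilon)\big).\tag{11}$$

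Expanding $\lambda^\alpha=\exp\big(\frac{D-1}{2D}\varepsilon\log\frac1\varepsilon\big)$ finishes the proof. $\square$

## B $N$ points in a convex set

From now on constants may depend on $\mathcal M$ and $f$, and in this section also on $p,q$. By taking Poisson numbers of terms from one i.i.d. sequence, we obtain Poisson processes $\mathbb X^\pm$ with intensities $(1\pm N^{-1/3})Nf$ such that $\mathbb X^-\subset\mathbb X_N\subset\mathbb X^+$ w.h.p. We compare these locally with homogeneous processes by thinning and superposition.

*Proof of Theorem 3.* Put $n=(N/\lambda)^{1/D}$, so that $a_N=\mu_\varepsilon n^{-\varepsilon}$. A curve minimizing $\mathcal F(p,q)$ has length at most $(1+C\varepsilon)|p-q|$, so it stays within $C\sqrt\varepsilon$ of the segment $[p,q]$. Projecting it onto the segment does not increase length and changes $f^{-\alpha}$ by a factor $1+o(\varepsilon)$. Thus

$$\mathcal F(p,q)=\int_{[p,q]}f^{-\alpha}+o(\varepsilon).\tag{12}$$

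*Sufficiency.* Suppose $n\to\infty$ and fix a small $\omega>0$. Divide $[p,q]$ by points $z_0,\dots,z_J$ into pieces of equal length $\ell$. Take $J$ so large that each ball $B_j=B(z_j,3\ell)$ lies in $\mathcal M$ and $|f/f(z_j)-1|\le\omega$ on it.

On $B_j$, the process $\mathbb X^-$ contains a homogeneous process of intensity $(1-2\omega)Nf(z_j)$. Proposition A.2 provides a path from $z_j$ to $z_{j+1}$ inside $B_j$. Join these paths and delete the junctions. By (6), the deletions increase the cost by a factor $1+o(\varepsilon)$. So w.h.p.

$$\mathcal D_{\mathbb X_N}(p,q)\le(1+C\omega\varepsilon)\,a_N\sum_{j<J}\ell f(z_j)^{-\alpha}.\tag{13}$$

For the reverse bound, embed $\mathbb X^+$ in a homogeneous process of intensity $2N\max f$, and rescale that process to intensity $\lambda$. The endpoints are now at distance $L\asymp n$, and (13) bounds the rescaled cost by $(1+C\varepsilon)L$. By Lemma A.1 and (7), w.h.p. an optimal path has length at most $(1+C\varepsilon)|p-q|$ in the original scale. It lies in a deterministic ellipsoid $E$ that shrinks to $[p,q]$ and satisfies $N\operatorname{vol}E\le Cn^D$.

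For fixed $h>0$, a step longer than $h$ leaves empty a cylinder $Z_h$, which lies in $\mathcal M$ for large $N$. A union bound over pairs of sample points and endpoints in $E$ bounds the probability of this by $Cn^{2D}e^{-ch^Dn^D}$. So w.h.p. all steps are $o(1)$.

The path therefore has vertices $u_0=p,u_1,\dots,u_J=q$, in this order, with $u_j=z_j+o(1)$. Its total length is $J\ell+o(1)$, so the piece from $u_j$ to $u_{j+1}$ lies in $B_j$. On $B_j$, dominate $\mathbb X^+$ by a process of intensity $(1+2\omega)Nf(z_j)$. Apply Proposition A.2 with the union bound over pairs in $E$ at distance at least $\ell/2$. W.h.p., the $j$th piece costs at least

$$(1-C\omega\varepsilon)\,a_Nf(z_j)^{-\alpha}|u_{j+1}-u_j|.$$

We have $\sum|u_{j+1}-u_j|\ge J\ell$, $|u_{j+1}-u_j|=\ell+o(1)$ and $f(z_j)^{-\alpha}-1=O(\varepsilon)$. Consequently

$$\sum_j f(z_j)^{-\alpha}|u_{j+1}-u_j|\ge\sum_j\ell f(z_j)^{-\alpha}-o(\varepsilon).$$

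The last sum is within $C\omega\varepsilon$ of the integral in (12). Since $\omega$ is arbitrary, (3) follows.

*Necessity.* Pass to a subsequence with $n\to n_0<\infty$. After dilation by a large fixed factor, the sample is w.h.p. contained in a process $\mathbb Y$ of intensity $\lambda$, and the endpoints are at a fixed distance $L\ge1$.

Let $E=E(L,4(L^2+AL+3))$. The events $\{\mathbb Y\cap E=\emptyset\}$ and $\{W(\mathbb Y\setminus E)\le3\}$ are independent. Their probabilities are bounded below, by (7) and the monotonicity of $W$. On their intersection, (8) forces the optimal path to be the direct step. This proves the last assertion of the theorem.

If $n_0>0$, the cylinder $Z_{|p-q|}(p,q)$ contains a sample point with probability bounded below. In that case Lemma A.2 gives $\mathcal D_{\mathbb X_N}(p,q)\le e^{-\varepsilon/16}|p-q|^d$. The estimator thus has relative fluctuations of order at least $\varepsilon$, and (3) fails.

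If $n_0=0$, the direct step gives, for large $N$,

$$\mathcal D_{\mathbb X_N}(p,q)/a_N\le(1+C\varepsilon)\,n^\varepsilon\mathcal F(p,q)\le(1-\varepsilon)\mathcal F(p,q),$$

and (3) fails again. $\square$

## C $N$ points on a manifold

We use the following standard consequences of smoothness and compactness, for $x,y\in\mathcal M$ and small $t>0$.

- **(G1)** $g(x,y)\le(1+C|x-y|)|x-y|$, and the midpoint of $[x,y]$ is within $C|x-y|^2$ of $\mathcal M$.
- **(G2)** The set $\mathcal M\cap B(x,t)$ has volume $\asymp t^D$. On it, the orthogonal projection $\pi_x$ onto the tangent plane at $x$ multiplies distances and volumes by factors in $[1-Ct,1]$. If $B(x,t)$ misses $\partial\mathcal M$, the image contains the tangent ball of radius $t/2$.
- **(G3)** There is a smooth map $\Psi_t:\mathcal M\to\mathcal M$ that moves points by at most $Ct$, multiplies lengths by at most $1+Ct$, and has image at distance at least $t$ from $\partial\mathcal M$. It is given by the flow of an inward vector field.

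Put $r=N^{-1/(2D)}$ and $\rho=(C\log N/N)^{1/D}$. For $C$ large, (G2) implies that w.h.p. every point of $\mathcal M$ is within $\rho$ of the sample.

**Proposition C.1.** *Assume $\varepsilon\ge(\log N)^{-2}$. W.h.p., the following hold for all $u,v\in\mathbb X_N$.*

*(a) Some path from $u$ to $v$ has steps at most $Cr$ and cost at most $a_N[(1+o(\varepsilon))\mathcal F(u,v)+r^{3/4}]$.*

*(b) Every path from $u$ to $v$ with steps at most $r\log N$ costs at least $a_N[(1-o(\varepsilon))\mathcal F(u,v)-r^{3/4}]$.*

*(c) If $6\rho/\sqrt\varepsilon\le|u-v|\le\sqrt r$, then $\mathcal D_{\mathbb X_N}(u,v)<|u-v|^d$.*

*Proof.* Note that $(1+o(1))^\alpha=1+o(\varepsilon)$ and $r\log N=o(\varepsilon)$. In each use of Proposition A.2 below we have $L\ge N^{1/(3D)}$, so polynomially many exceptional events can be discarded.

(a) Fix an $r^2$-net of $\mathcal M$ of polynomial size. Consider net points $x,y$ with $r/2\le|x-y|\le2r$ such that $B(x,20r)$ misses $\partial\mathcal M$. By (G2), the projection of $\mathbb X^-\cap B(x,20r)$ contains a homogeneous process of intensity $(1-o(1))Nf(x)$ on the tangent ball of radius $10r$. The path from $\pi_xx$ to $\pi_xy$ given by Proposition A.2 stays in that ball. Lift it to $\mathcal M$. W.h.p., every such pair $x,y$ is thereby joined at cost at most

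$$(1+o(\varepsilon))\,a_Nf(x)^{-\alpha}|x-y|,$$

with each step carrying a fraction $o(1)$ of the cost.

Take a curve minimizing $\mathcal F(u,v)$ and apply $\Psi_{30r}$. Its weighted length grows by a factor at most $1+o(\varepsilon)$. Mark its starting point, and then successively the first point at Euclidean distance $r$ from the previous mark. Each arc between marks has length at least $r$, and $f$ varies on it by a factor $1+o(1)$.

Move the marks to the net and join them by the paths above. The total cost is at most $(1+o(\varepsilon))a_N\mathcal F(u,v)$. By (6), this bound survives the deletion of the junctions.

Finally, replace the first and last marks by $u$ and $v$. If there is only one mark, use the direct step. This creates at most two steps, of length at most $Cr$. Their cost is at most $a_Nr^{3/4}$, because $a_N=N^{-o(1)}$ by (11).

(b) Put $r'=r\log N$. For $x\in\mathcal M$, the projection of $\mathbb X^+\cap B(x,2r')$ has intensity at most $(1+o(1))Nf(x)$, and projecting does not increase costs. Apply Proposition A.2 and the union bound over pairs. W.h.p., for all $x,y\in\mathbb X^+$ with $r'\le|x-y|\le2r'$, every path from $x$ to $y$ inside $B(x,2r')$ costs at least

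$$(1-o(\varepsilon))\,a_Nf(x)^{-\alpha}|x-y|\ \ge\ (1-o(\varepsilon))\,a_N\mathcal F(x,y).$$

The last inequality uses (G1).

Cut the given path at the first vertex at distance at least $r'$ from the previous cut, and repeat. The bound applies to every complete piece. The ends of the leftover piece are at $\mathcal F$-distance at most $Cr'\le r^{3/4}$. The triangle inequality for $\mathcal F$ gives (b).

(c) Let $\ell=|u-v|$. By (G1), some data point $z$ lies within $\rho+C\ell^2\le\sqrt\varepsilon\,\ell/3$ of the midpoint of $[u,v]$. The parallelogram law and the concavity of $t^{d/2}$ give

$$|z-u|^d+|z-v|^d\le2\left(\frac{\ell^2}4+\frac{\varepsilon\ell^2}9\right)^{d/2}\le2^{-\varepsilon}e^{4\varepsilon/9}\ell^d<\ell^d.\qquad\square$$

Write $s=N^\alpha$. By (11), $a_N=(1+o(1))/s$. We record two bounds on the cost of a step of length $\ell$ between data points:

$$\ell^d\ge s^{-1/4}\ell\ \text{ if }\ell\ge\sqrt r,\qquad\qquad\ell^d\ge s^{-3}\ell\ \text{ for all steps, w.h.p.}\tag{14}$$

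The second holds because w.h.p. no two data points are closer than $N^{-3/D}$.

*Proof of Proposition 5.* If $\theta=0$, then $s\to1$ and $s^{-3}|u-v|\le\mathcal D_{\mathbb X_N}(u,v)\le|u-v|^d$ w.h.p. The limit is $|p-q|$, as claimed.

Let $\theta>0$, so that Proposition C.1 applies and $a_N\to e^{-\theta/D}$. For the upper bound, fix a sequence $(x_i)$ and move its points to the nearest data points. Realize each link either by a direct step or by (a).

For the lower bound, (c) shows that each step of an optimal path is shorter than $r$ or longer than $\sqrt r$. By (14) and (G1), there is a fixed $r_1>0$ such that a step $(x,y)$ with $\sqrt r\le|x-y|\le r_1$ costs at least $e^{-\theta/D}g(x,y)$. A step longer than $r_1$ costs $(1+o(1))|x-y|$.

Apply (b) to the runs of short steps. The total cost is bounded, so there are at most $C/\sqrt r$ long steps. The additive errors therefore sum to $O(r^{1/4})$. $\square$

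## D The threshold and the restriction to $k$-nearest neighbors

Assume $\delta>1$, and let $r_0>0$ be the least distance $|x-y|$ over folded pairs. On folded pairs,

$$\frac{\mathcal F(x,y)}{|x-y|^d}=(1+O(\varepsilon))\frac{g(x,y)}{|x-y|},$$

so $\Delta=(1+O(\varepsilon))\delta$. By (11), $c_{d,D}^{1/\alpha}\sim e^{D\kappa_D}\lambda$. Together with (1), this proves (2).

For the uniform density, $\mathcal F=\operatorname{vol}(\mathcal M)^\alpha g$. The maximizers in (1) accumulate on pairs attaining $\delta$, so

$$\delta\,b^{-\varepsilon}\le\operatorname{vol}(\mathcal M)^{-\alpha}\Delta\le\delta\,(b-o(1))^{-\varepsilon}.$$

Raising to the power $1/\alpha$ proves (4).

Define

$$\tau=\left(\frac N{N_*}\right)^{\alpha}=\frac1{a_N\Delta}=(1+o(1))\frac s\delta .$$

We treat separately the indices $N$ with $s\ge\delta^{1/8}$ and those with $s<\delta^{1/8}$. In the first case $\varepsilon\ge c/\log N$, so Proposition C.1 applies. In the second, $\varepsilon\log(N_*/N)=D\log(1/\tau)$ lies between two positive constants.

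**Lemma D.1.** *If $s\ge\delta^{1/8}$, then w.h.p. every step of every optimal path between data points is either folded or shorter than $6\rho/\sqrt\varepsilon$. If $N\ge(1+\eta)N_*$, then w.h.p. no such step is folded.*

*Proof.* An optimal step $(u,v)$ satisfies $\mathcal D_{\mathbb X_N}(u,v)=|u-v|^d$. By Proposition C.1(c) we need only consider $|u-v|>\sqrt r$. Then $r^{3/4}=o(\varepsilon)\mathcal F(u,v)$, and part (a) gives

$$|u-v|^d\le(1+o(\varepsilon))\,a_N\mathcal F(u,v).\tag{15}$$

If the step is not folded, (14) and (15) imply $s^{3/4}\le(1+o(1))\delta^{1/16}$. This contradicts $s\ge\delta^{1/8}$.

If it is folded, (15) implies $\tau\le1+o(\varepsilon)$. But $N\ge(1+\eta)N_*$ gives $\tau\ge1+\alpha\log(1+\eta)$, and also $s\ge\delta^{1/8}$ for large $N$. $\square$

For distinct data points put $Q(u,v)=\mathcal D_{\mathbb X_N}(u,v)/\mathcal F(u,v)$.

**Lemma D.2.** *Let $N\le(1-\eta)N_*$. W.h.p. there are pairs of data points $(u_0,v_0)$ and $(u_1,v_1)$, each at distance at least $r_0/4$, such that*

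$$Q(u_1,v_1)\le\big(1-c\,\varepsilon\log(N_*/N)\big)\,Q(u_0,v_0),$$

*and every optimal path from $u_1$ to $v_1$ has a folded step.*

*Proof.* Consider data points at distance at least $r_0/4$ that are joined by an optimal path with no folded step. We first give a lower bound $Q_*$ for their ratio $Q$.

- If $s\ge\delta^{1/8}$, Lemma D.1 and Proposition C.1(b) give $Q\ge Q_*:=(1-o(\varepsilon))a_N$.
- If $s<\delta^{1/8}$, each step $(x,y)$ costs at least $\delta^{-3/8}|x-y|\ge\delta^{-7/16}g(x,y)$, by (14). So $Q\ge Q_*:=\delta^{-1/2}$ for large $N$.

Choose $u_0,v_0$ at a distance between $r_0/4$ and $r_0/2$. A folded step costs more than the direct step between them, so $Q(u_0,v_0)\ge Q_*$.

Choose $u_1,v_1$ within $\rho$ of a maximizing pair in (1). The direct step gives $Q(u_1,v_1)\le(1+C\rho)/\Delta$.

If $s<\delta^{1/8}$, it follows that $Q(u_1,v_1)/Q_*\le\delta^{-1/2}+o(1)$. If $s\ge\delta^{1/8}$, it follows that $Q(u_1,v_1)/Q_*\le\tau+o(\varepsilon)$. In the latter case $1-\tau\ge\eta\alpha$, which absorbs the $o(\varepsilon)$ term, and $1-\tau\ge\tau\log(1/\tau)$ with $\tau\ge1/(2\delta)$. In both cases

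$$Q(u_1,v_1)\le\big(1-c\,\varepsilon\log(N_*/N)\big)Q_*<Q_*,$$

with $c$ independent of $\eta$. Both assertions follow. $\square$

*Proof of Theorem 1.* We have already proved (2).

For item 1, suppose first that $s<\delta^{1/8}$. Then $\mathcal D_{\mathbb X_N}/a_N$ and $\mathcal F$ are bounded, which suffices.

Now let $s\ge\delta^{1/8}$. An optimal path has at most $C$ folded steps, since each costs at least $r_0^d$. By the definition of $\Delta$, a folded step $(x,y)$ costs at least $\tau a_N\mathcal F(x,y)$. By Lemma D.1, Proposition C.1(b) applies to the runs between folded steps. Together with part (a), this gives, uniformly over the data,

$$\min(\tau,1)\,\mathcal F-o(\varepsilon)\ \le\ \mathcal D_{\mathbb X_N}/a_N\ \le\ \mathcal F+o(\varepsilon).$$

Item 1 follows from $(1-\tau)_+\le\alpha\log_+(N_*/N)$.

For item 2, both pairs of Lemma D.2 have $\mathcal F\ge r_0/8$ for large $N$. Fix $a>0$ and put $t=8\operatorname{Err}_N(a)/r_0$. Then $Q(u_0,v_0)\le(1+t)a$ and $Q(u_1,v_1)\ge(1-t)a$, so

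$$\frac{Q(u_1,v_1)}{Q(u_0,v_0)}\ge1-2t.$$

Lemma D.2 gives $2t\ge c\,\varepsilon\log(N_*/N)$, for all $a$ at once. $\square$

*Proof of Theorem 4.* We use (G2) and Chernoff's bound: for any deterministic radius $t$ with $\rho\le t\le r_0$, w.h.p. every ball of radius $t$ centered at a data point contains between $cNt^D$ and $CNt^D$ data points.

1. Take $t=r_0/2$. If $k\le cN$ with $c$ small, no folded pair is a pair of $k$-nearest neighbors. By Lemma D.2, every optimal path from $u_1$ to $v_1$ is then forbidden, so $\hat{\mathcal D}_{\mathbb X_N}(u_1,v_1)>\mathcal D_{\mathbb X_N}(u_1,v_1)$.

2. By Lemma D.1, all optimal steps are shorter than $t=6\rho/\sqrt\varepsilon$. Balls of this radius contain at most $C\varepsilon^{-D/2}\log N$ data points, so all these steps are allowed. The final bound follows from $\varepsilon\ge c/\log N$.

3. Since $Nr^D=\sqrt N$ and $D\ge2$, the given $k$ allows every step of length at most $Cr$ and no step longer than $r\log N$. Parts (a) and (b) of Proposition C.1 give the result. $\square$
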